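\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{When is Moran's single-split test admissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moran's single-split test is shown to be inadmissible for an i.i.d.\ sample of size at least four from \emph{every} location family with a positive density, in every dimension. No convexity, smoothness or tail assumption is needed, and the result extends to general single-split tests. When only the two subsample statistics are observed, the answer depends on their densities. We prove inadmissibility under mild smoothness and tail conditions, and show that neither can be dropped. For smooth log-concave densities on the line we give a necessary and sufficient condition for admissibility. Finally, for a generic pair of Schwartz densities the test is admissible, in every dimension.
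\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 62C15, 62F03, 62H15.

\section{Introduction}
Inadmissibility of a test is often proved by convexity. In exponential families admissible tests have convex acceptance regions \cite{b55}, and Fithian, Sun and Taylor \cite{fst14} used a result of this kind to show that data splitting in such families is typically inadmissible for selective inference. For general complete class theorems see, {\em e.g.,} \cite{bm89}. This paper is about data splitting in location families, where convexity is not available.

The problem is to test $\theta=0$ against $\theta\in\R^d\setminus\{0\}$. Moran \cite{m73} proposed to choose a direction with one part of the sample and to run a one-sided test in that direction with the other; see also \cite{c75}. If $X$ and $Y$ are the statistics computed from the two parts, say their means, the rejection region is
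\begin{equation}\label{R}
R=\{(x,y):(x-a)^Ty>b(x-a)\}\,.
\end{equation}
Here $a\in\R^d$, the function $b$ is continuous and positively homogeneous of degree one, and we assume throughout that the compact convex set
\[
K=\{y:x^Ty\le b(x)\text{ for all }x\}
\]
has nonempty interior. One choice is $b(x)=D|x|$ with $D>0$. Another is the upper $\alpha$-quantile of $x^TY$ under the null. For a positive density this is allowed whenever $\alpha<1/(d+1)$, by the centerpoint theorem, and for every $\alpha<1/2$ if $Y$ is symmetric. When $d=1$ we have $K=[b_2,b_1]$ and
\[
R=\big((a,\infty)\times(b_1,\infty)\big)\cup\big((-\infty,a)\times(-\infty,b_2)\big)\,.
\]

Jacobovic \cite{j22} asked whether this test is inadmissible for general distributions. He treated the Gaussian case and proposed a sufficient condition for $d=1$, which requires unbounded likelihood ratios and so excludes the logistic, Laplace and Student families. Jacobovic and Kella \cite{jk22} observed that the multivariate Gaussian argument uses only convexity of the likelihood ratios. They then proved that no other positive density has this property, so that argument goes no further.

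We answer the question for both natural choices of the data. If the sample is observed, Theorem~\ref{t1} gives an explicit better test for every positive Borel density. If only $X$ and $Y$ are observed, as in the one-dimensional model of \cite{j22}, there are fewer competitors and the problem is harder. Theorem~\ref{t2} proves inadmissibility for a class which contains all the families just named. Theorem~\ref{t3} characterizes admissibility for log-concave densities on the line, and Theorem~\ref{t4} shows that admissible cases exist in every dimension. One consequence is that the condition proposed in the preprint of \cite{j22} needs an additional assumption (Remark~\ref{r2}).

We use several classical devices: averaging over permutations, dividing by a characteristic function, and Stein's \cite{s56} method of proving admissibility through distant alternatives. That admissibility may be caused by alternatives tending to the null or to infinity is familiar from \cite{bm89}. Most of the work below goes into controlling these two limits.

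\section{Main results}
Tests may be randomized. A test is \emph{admissible} if there is no test of at most the same size whose power is at least as large at every $\theta\ne0$ and larger at some. It is \emph{strictly dominated} if some test of the same size has larger power at \emph{every} $\theta\neq0$. We write $B(x,r)$ for a closed ball and fix a ball $B(y_*,2r_*)\subset K$.

The first lemma corrects small errors in a power function, whatever the density.

\begin{lemma}\label{l1}
Let $X$ have density $f(\cdot-\theta)$ and let $t_0\in(0,1]$. There is a constant $C_0$ with the following property. Suppose that $\eta>0$, $p\in\R^d$ and $\Delta:\R^d\to\R$ satisfy $|p|\le\eta$, $|\Delta(0)|\le\eta$, $\sup\Delta\le\eta$ and
\[
\Delta(\theta)\le\Delta(0)+p^T\theta+\eta|\theta|^2\qquad(|\theta|\le t_0)\,.
\]
Then there is a Borel function $W$ with $|W|\le C_0\eta$, $E_0W(X)=\Delta(0)$ and $E_\theta W(X)>\Delta(\theta)$ for all $\theta\ne0$.
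\end{lemma}

\begin{proof}
Let $\varphi(\xi)=E_0e^{i\xi^TX}$ and choose $\tau\in(0,1]$ with $|\varphi|\ge1/2$ on $B(0,\tau)$. For $\xi$ in this ball, $e^{i\xi^TX}/\varphi(\xi)$ is bounded by $2$ and has expectation $e^{i\xi^T\theta}$. Taking imaginary parts, or averaging real parts, gives bounded real functions $u_0,\ldots,u_d$ with
\begin{align*}
E_\theta u_j(X)&=\tau^{-1}\sin(\tau\theta_j)\qquad(1\le j\le d)\,,\\
E_\theta u_0(X)&=\int_{B(0,\tau)}(1-\cos\xi^T\theta)\,{\rm d}\xi\ \ge\ c\min(1,|\theta|^2)\,,
\end{align*}
for some $c>0$. Put $W=\Delta(0)+\sum_{j=1}^dp_ju_j+L\eta u_0$. Then $E_0W(X)=\Delta(0)$. The difference $E_\theta W(X)-\Delta(\theta)$ is at least $(Lc-d-1)\eta|\theta|^2$ for $|\theta|\le t_0$, and at least $(Lct_0^2-2-d/\tau)\eta$ otherwise. It remains to take $L$ large.
\end{proof}

Let $Z_1,\ldots,Z_n$ be i.i.d.\ with density $h(\cdot-\theta)$, where $n=m+k$ and $m,k\ge1$. A \emph{single-split test} is given by a Borel map $s$ from $(\R^d)^m$ to a separable metric space $\mathcal S$ and a nonempty open set $\mathcal R\subset\mathcal S\times(\R^d)^k$. It rejects when $(s(Z_1,\ldots,Z_m),Z_{m+1},\ldots,Z_n)\in\mathcal R$. Consider two conditions.
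\begin{description}
\item{\rm(S1)} The set $\mathcal K=\{y:(\sigma,y)\notin\mathcal R\text{ for all }\sigma\in\mathcal S\}$ has positive Lebesgue measure.
\item{\rm(S2)} $m\ge3$, and for every nonempty open $O\subset\mathcal S$ and every $L$ there is a set of $(z_3,\ldots,z_m)$ of positive measure on which $s(z_1,\ldots,z_m)\in O$ for all $z_1,z_2\in B(0,L)$.
\end{description}
The first says that some second parts are not significant whatever is selected. The second says that two given observations can be overruled by the others. For example, it holds for the direction of the mean when $m\ge3$, and for the direction of the coordinatewise median when $m\ge5$.

\begin{theorem}\label{t1}
Let $h$ be any positive Borel density on $\R^d$.
\begin{description}
\item{\rm(a)} Every single-split test satisfying {\rm(S1)} and {\rm(S2)} is strictly dominated.
\item{\rm(b)} If $n\ge4$, then for every split Moran's test based on the two subsample means is strictly dominated.
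\end{description}
\end{theorem}

\begin{proof}
Denote the test by $\phi$. The function $x\mapsto P_0(Z_1\in B(x,1))$ is continuous and vanishes at infinity. Let $B$ be a unit ball at which it attains its maximum $\beta>0$. Then $P_\theta(Z_1\in B)\le\beta$ for all $\theta$.

It suffices to find a set $V\subset(\R^d)^{n-1}$ of positive measure such that for every $v\in V$:
\begin{description}
\item{\rm(A)} for every $z\in\R^d$, $\phi$ accepts at some permutation of $(z,v)$;
\item{\rm(B)} for every $z\in B$, $\phi$ rejects at some permutation of $(z,v)$.
\end{description}
Indeed, the average $\bar\phi$ of $\phi$ over all permutations has the same power function as $\phi$. It is at most $1-1/n!$ on $\R^d\times V$ and at least $1/n!$ on $B\times V$. Apply Lemma~\ref{l1} to $Z_1$ and $\Delta=0$ to get $W$ with $|W|\le1$. Then
\[
\phi'(z,v)=\bar\phi(z,v)+\frac{1_V(v)}{2\,n!}\big(\beta+\beta W(z)-1_B(z)\big)
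\]
takes values in $[0,1]$, and
\begin{equation}\label{gain}
E_\theta(\phi'-\phi)=\frac{P_\theta((Z_2,\ldots,Z_n)\in V)}{2\,n!}\big(\beta-P_\theta(Z_1\in B)+\beta E_\theta W(Z_1)\big)\,.
\end{equation}
This is zero at $\theta=0$ and positive elsewhere.

(a) Let $y^{i,w}$ denote $y\in(\R^d)^k$ with $y_i$ replaced by $w$. For some $i$, the set of $(y,w)$ with $y\in\mathcal K$ and $y^{i,w}\notin\mathcal K$ has positive measure. Otherwise, replacing the observations one at a time would give $1_{\mathcal K}(y)\le1_{\mathcal K}(y')$ for almost every $(y,y')$. That is impossible, since $\mathcal K$ has positive measure and its complement is open and nonempty.

The complement of $\mathcal K$ is a countable union of open sets $N$, for each of which $O\times N\subset\mathcal R$ with some nonempty open $O$. Hence, for one such pair $(O,N)$, there is a bounded set $V_1$ of positive measure on which $y\in\mathcal K$ and $y^{i,w}\in N$. By (S2) there is $V_2\subset(\R^d)^{m-2}$ of positive measure such that $s(z,y_i,x)\in O$ for all $z\in B$, $(y,w)\in V_1$ and $x\in V_2$. Take $V=\{(w,x,y):(y,w)\in V_1,\ x\in V_2\}$. The identity permutation gives (A), and exchanging $w$ with $y_i$ gives (B).

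(b) For $m\ge3$ apply (a), with $\mathcal S$ the unit sphere and $s=(X-a)/|X-a|$ outside a null set. For $m\le 2$ fix a unit vector $u$ and a large $L\ge1$.

If $m=2$, then $k\ge2$. Let $V$ be the ball of radius $r_*$ around
\[
(2Lu,\ y_*+Lu,\ y_*-Lu,\ y_*,\ldots,y_*)\,.
\]
The last $k$ observations have their mean in $K$, which gives (A). After exchanging $v_1$ and $v_2$ we have $X=Lu/2+O(1)$ and $Y=Lu/k+O(1)$ as $L\to\infty$, uniformly in $z\in B$ and $v\in V$. This gives (B).

If $m=1$, then $k\ge3$, so there is $v^0$ with $v^0_1=a+u$, $v^0_2=a-u$ and mean $y_*+Lu$. Let $V$ be the ball of radius $\epsilon=\min(1/2,r_*/L)$ around $v^0$. Putting $v_1$ first gives $|X-a-u|\le1/2$ and $Y=Lu+O(1)$ for $z\in B$, and hence (B). Since $b(x)\ge x^Ty_*+2r_*|x|$, the mean $\bar v$ of $v\in V$ satisfies
\begin{equation}\label{vbar}
x^T\bar v-b(x)\le Lx^Tu-r_*|x|\qquad(x\in\R^d)\,.
\end{equation}
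Thus the test accepts with $z$ first, unless $u^T(z-a)>r_*|z-a|/L$. In that case put $v_2$ first and let $x=v_2-a$. Then $Y=\bar v+(z-v_2)/k$, $x^Tu<0$ and
\[
x^T(z-v_2)\le x^T(z-a)\le-u^T(z-a)+\epsilon|z-a|\le0\,.
\]
By (\ref{vbar}) the test accepts, and (A) follows.
\end{proof}

From now on \emph{only $X$ and $Y$ are observed}, so observations can no longer be exchanged. They are independent, with positive densities $f(\cdot-\theta)$ and $g(\cdot-\theta)$. In particular, they may be equivariant estimators other than means. Except in Theorem~\ref{t4} we take $a=0$, which amounts to translating $f$.

Let $A$ be the complement of $R$, and $A_\delta$ the set of points at distance more than $\delta$ from $R$. Let $K^\delta=K+B(0,\delta)$. Our tail condition is the following.
\begin{description}
\item{\rm(T)} For every bounded $B\subset\R^d$ there is $\delta>0$ such that, as $|\theta|\to\infty$,
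\[
\sup_{x\in B,\,y\in K^\delta}f(x-\theta)g(y-\theta)=o\big(P_\theta(A_\delta)\big)\,.
\]
\end{description}

Call a density $h$ \emph{tame} if for every $\gamma\in(0,1)$ there are $C,\epsilon>0$ such that $h(x')\le Ch(x)^\gamma$ whenever $|x'-x|\le\epsilon$. This holds if $h=ce^{-U}$ with $U\ge1$ and $\log U$ uniformly continuous. Thus the normal, Student, logistic, Laplace and Gumbel densities are tame, and so is $ce^{-|x|^p}$ for every $p>0$. A tame density vanishes at infinity, because $h(x)^{1/\gamma}$ is at most a constant times $\int_{B(x,\epsilon)}h$. By Jensen's inequality tameness is preserved by convolution with any distribution, so it passes to sample means.

\begin{lemma}\label{l2}
Condition {\rm(T)} holds in each of the following cases.
\begin{description}
\item{\rm(a)} $f$ and $g$ are tame.
\item{\rm(b)} $\log f$ is uniformly continuous and $g$ vanishes at infinity.
\item{\rm(c)} $d\ge2$, and $f$ and $g$ are nonincreasing functions of $(x-c_1)^TM_1(x-c_1)$ and $(y-c_2)^TM_2(y-c_2)$ respectively, with $M_1,M_2$ positive definite.
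\end{description}
\end{lemma}

\begin{proof}
Let $u=\theta/|\theta|$. For large $|\theta|$ we have $B(-2u,1)\times B(\theta,2)\subset A$. So for $\delta<1/2$ the set $A_\delta$ contains $B(-2u,1/2)\times B(\theta,1)$, and
\begin{equation}\label{low}
P_\theta(A_\delta)\ge c\inf_{|x|\le3}f(x-\theta)\,.
\end{equation}
In case (b) the right hand side is at least a constant times $\sup_{x\in B}f(x-\theta)$, and (T) follows.

In case (a), iterating the defining inequality finitely many times gives $\beta\in(0,1/2]$ with $\sup_Bf(\cdot-\theta)\le C\inf_{B(0,3)}f(\cdot-\theta)^{2\beta}$. Since $f$ vanishes at infinity, (\ref{low}) yields $\sup_Bf(\cdot-\theta)=o(P_\theta(A_\delta)^\beta)$ for every $\delta<1/2$. Now let $\sigma\in(0,1)$ and $\delta<\sigma r_*$. If $|y-y'|\le\delta$ with $y'\in K$, the ball $B'=B((1-\sigma)y'+\sigma y_*,\sigma r_*)$ satisfies $\R^d\times B'\subset A_\delta$. All its points are within $\delta+\sigma\operatorname{diam}K$ of $y$. For small $\sigma$, tameness therefore gives, uniformly in $y\in K^\delta$,
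\[
g(y-\theta)\le C\inf_{B'}g(\cdot-\theta)^{1-\beta}\le C'P_\theta(A_\delta)^{1-\beta}\,.
\]
Multiplying the two bounds proves (T).

In case (c) take $\delta=1$. It suffices to consider sequences with $|\theta|\to\infty$ and $\theta/|\theta|\to u$. Let $n_i=M_iu$ and
\[
H_1=\{x:n_1^Tx>\sup_{x'\in B}n_1^Tx'\}\,,\qquad H_2=\{y:n_2^Ty>\sup_{y'\in K^1}n_2^Ty'\}\,.
\]
Expanding the quadratic forms shows that, for each fixed $(x,y)\in H_1\times H_2$, the product $f(x-\theta)g(y-\theta)$ is eventually at least the supremum in (T). By Fatou's lemma it is enough to show that $A_1\cap(H_1\times H_2)$ has infinite volume. As $d\ge2$, we can choose $x_1$ not parallel to $n_2$ with $n_1^Tx_1>0$, and then $y_1$ with $n_2^Ty_1>0>x_1^Ty_1$. For small $\epsilon$ and all large $t$, the set in question contains the ball of radius $\epsilon t$ around $t(x_1,y_1)$.
\end{proof}

The next lemma provides pairs of balls, on opposite sides of $\partial K$, with almost the same likelihood ratio.

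\begin{lemma}\label{l3}
Let $b$ be convex, and let $g$ be continuous on $\R^d$ and $C^2$ near $\partial K$. There are $t_0\in(0,1]$ and $C_1$ with the following property. For all $\eta,\rho,\delta>0$ there is $\kappa\in(0,1)$, and for each unit vector $u$ there are balls $B_u^-\subset K$ and $B_u^+\subset K^\delta$, such that {\rm(a)--(d)} hold. Here $q_u^\pm(\theta)=P_\theta(Y\in B_u^\pm)/P_0(Y\in B_u^\pm)$ and $\|\cdot\|$ is the $C^2$ norm on $B(0,t_0)$.
\begin{description}
\item{\rm(a)} $(x,y)\in R$ whenever $x\ne0$, $\big|x/|x|-u\big|\le\kappa$ and $y\in B_u^+$.
\item{\rm(b)} $q_u^-\ge1/C_1$ on $B(0,t_0)$, $\|q_u^-\|\le C_1$ and $\|q_u^+-q_u^-\|\le\eta$.
\item{\rm(c)} On $B(0,\rho)$ we have $q_u^+\le(1+\eta)q_u^-$, and $q_u^-$ is bounded above and away from zero, uniformly in $u$.
\item{\rm(d)} $q_u^+(\theta)\le C_1\sup_{y\in B_u^+}g(y-\theta)$ for all $\theta$.
\end{description}
\end{lemma}

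\begin{proof}
Choose $t_0$ so that $g$ is $C^2$ near $\partial K+B(0,2t_0)$. Being convex, $b$ is the support function of $K$, so there is $y_u\in\partial K$ with $u^Ty_u=b(u)$. Let
\[
B_u^+=B(y_u+2\sigma u,\sigma)\,,\qquad B_u^-=B((1-\sigma)y_u+\sigma y_*,\sigma r_*)\,.
\]
As $\sigma\downarrow0$, both $q_u^\pm(\theta)$ converge to $g(y_u-\theta)/g(y_u)$, uniformly on $B(0,\rho)$ and in the norm $\|\cdot\|$. The convergence is uniform in $u$, and $g$ is bounded away from zero on compact sets. This gives (b)--(d) for small $\sigma$. Finally, $u^Ty\ge b(u)+\sigma$ on $B_u^+$, so (a) follows from the uniform continuity of $b$ on the unit sphere.
\end{proof}

\begin{theorem}\label{t2}
Let $b$ be convex. Let $f$ and $g$ be continuous, with $f$ vanishing at infinity and $g$ of class $C^2$ near $\partial K$. If {\rm(T)} holds, and in particular in each case of Lemma~\ref{l2}, then Moran's test is strictly dominated by a test based on $(X,Y)$.
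\end{theorem}

Convexity of $b$ is automatic for $d=1$. It also holds for $b(x)=D|x|$ and for the quantiles of an elliptical distribution.

The idea is as follows. Let $x_0$ be a mode of $f$, and let $y_0\in\partial K$ satisfy $x_0^Ty_0=b(x_0)$. If we stop rejecting near $(x_0,y_0)$ and spend the saved size along $\R^d\times\{y_0\}$, the change in power is roughly proportional to
\[
g(y_0-\theta)\big(f(x_0)-f(x_0-\theta)\big)\ge0\,.
\]
The proof makes this exact for all $\theta$ simultaneously. The delicate case is a nonsmooth mode at the origin, where the selected direction is discontinuous.

\medskip
\begin{proof}
\emph{Step 1: constants.} Let $M=\max f$ and $B=\{f\ge M/2\}+B(0,2)$, and take $\delta$ from (T). Mollifying the indicator of $A_{\delta/2}$ gives a smooth function $\chi$ with bounded derivatives and $1_{A_\delta}\le\chi\le1_A$. Then
\begin{equation}\label{H}
H(\theta)=E_\theta\chi(X,Y)=E_0\chi(X+\theta,Y+\theta)
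\end{equation}
is $C^2$ and $H(\theta)\ge P_\theta(A_\delta)$. Take $t_0,C_1$ from Lemma~\ref{l3} and $C_0$ from Lemma~\ref{l1}. Below, $C$ denotes constants which depend only on the objects fixed so far.

Let $\eta\le\min(1,M/4)$ be positive and small in terms of these constants. Choose $\rho\ge1$ so that
\begin{equation}\label{far}
\frac{2C_1}{M}\sup_{x\in B,\,y\in K^\delta}f(x-\theta)g(y-\theta)\le\eta H(\theta)\qquad(|\theta|>\rho)\,,
\end{equation}
and apply Lemma~\ref{l3} with $\eta,\rho,\delta$. Put $N=2/\kappa$. By subdividing the faces of a cube, partition $\R^d\setminus\{0\}$, up to a null set, into $J$ open convex cones, in each of which all directions are within $\kappa$ of one unit vector. The radius $r\le1/(N+2)$ below is chosen last.

\emph{Step 2: a ball near a mode.} Let $f_r(x)$ be the average of $f$ over $B(x,r)$, and let $w(x)=\exp(-\sqrt{r^2+|x|^2})$. For small $r$, the function $f_r-\eta w$ attains its maximum at a point $z$ with $f_r(z)\ge M/2$. Thus $S=B(z,r)\subset B$, and
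\begin{equation}\label{mu0}
\mu(\theta):=\frac{P_\theta(X\in S)}{P_0(X\in S)}=\frac{f_r(z-\theta)}{f_r(z)}\le1+\eta\,\frac{w(z-\theta)-w(z)}{f_r(z)}\le1+C\eta\,.
\end{equation}
With $t=\sqrt{r^2+|x|^2}$ we have $|\nabla w|\le1$ and $\nabla^2w\preceq(1-e^{-t}r^2t^{-3})I$. Let $\iota=1$ if $|z|\le Nr$ and $\iota=0$ otherwise. If $\iota=1$, then $e^{-t}r^2t^{-3}\ge e^{-1}(N+2)^{-3}/r$ throughout $S$. The point $z-s\theta$ lies in $S$ for $0\le s\le\min(1,r/|\theta|)$. So Taylor's formula with integral remainder gives
\begin{equation}\label{mu}
\mu(\theta)\le1+p^T\theta+C\eta|\theta|^2-\iota c\,\Omega(\theta)\,,\qquad\Omega(\theta)=|\theta|\min(1,|\theta|/r)\,,
\end{equation}
where $|p|\le C\eta$, and $c>0$ depends on $\eta,M,N$ but not on $r$.

\emph{Step 3: dividing the ball.} If $\iota=1$, let $S_1,\ldots,S_J$ be the intersections of $S$ with the cones of Step~1, and $u_j$ the corresponding unit vectors. If $\iota=0$, use the single piece $S_1=S$ and $u_1=z/|z|$. In both cases each $S_j$ is convex and its directions are within $\kappa$ of $u_j$. Writing $B_j^\pm,q_j^\pm$ for $B_{u_j}^\pm,q_{u_j}^\pm$, we get $S_j\times B_j^+\subset R$. Define
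\[
\lambda_j=\frac{\vol S_j}{\vol S}\,,\qquad D_j(\theta)=\frac{P_\theta(X\in S_j)}{P_0(X\in S)}-\lambda_j\mu(\theta)\,.
\]
Then $\sum_jD_j=0$, and in particular $D_1=0$ if $\iota=0$. If $\omega$ is the modulus of continuity of $f$, we claim that
\begin{equation}\label{D}
|D_j(\theta)|\le C\omega(r)\,,\qquad|D_j(\theta)-D_j(0)|\le C\omega(2r)\min(1,|\theta|/r)\,.
\end{equation}
Indeed, $D_j(\theta)=\int k_j(x)f(x-\theta)\,{\rm d}x$, where $k_j=(1_{S_j}-\lambda_j1_S)/P_0(X\in S)$ is supported in $S$, has integral zero and satisfies $\int|k_j|\le C$. This gives the first bound, and the second for $|\theta|>r$. For $|\theta|\le r$ write
\[
D_j(\theta)-D_j(0)=\int_{B(z,2r)}\big(k_j(x+\theta)-k_j(x)\big)\big(f(x)-f(z)\big)\,{\rm d}x\,.
\]
A convex subset of $S$ and its translate by $\theta$ have a symmetric difference of volume at most $2|\theta|(2r)^{d-1}$. Hence $\int|k_j(x+\theta)-k_j(x)|\,{\rm d}x\le C|\theta|/r$, which proves (\ref{D}).

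\emph{Step 4: the new test.} For a function $W$ with $|W|\le1$, let
\[
\psi(x,y)=\eta\chi(x,y)+(1+W(x))\sum_j\frac{\lambda_j1_{B_j^-}(y)}{P_0(Y\in B_j^-)}-\sum_j\frac{1_{S_j}(x)1_{B_j^+}(y)}{P_0(X\in S)P_0(Y\in B_j^+)}\,.
\]
This function is bounded, nonnegative on $A$ and nonpositive on $R$. Therefore $1_R+\epsilon\psi$ is a test for small $\epsilon>0$. Put
\[
\Gamma=\sum_j\lambda_jq_j^-\,,\qquad\ell=\sum_j(\lambda_j\mu+D_j)q_j^+\,,\qquad\Delta=\frac{\ell-\eta H}{\Gamma}-1\,.
\]
Then $\Gamma>0$ and $E_\theta\psi=\Gamma(\theta)(E_\theta W(X)-\Delta(\theta))$. It remains to show that, for small $r$, $\Delta$ satisfies the assumptions of Lemma~\ref{l1} with $C\eta$ in place of $\eta$. Once $C_0C\eta\le1$, that lemma supplies a $W$ for which $1_R+\epsilon\psi$ strictly dominates Moran's test.

\emph{Step 5: bounding $\Delta$.} For $|\theta|>\rho$, Lemma~\ref{l3}(d), the bound $\mu(\theta)\le(2/M)\sup_Bf(\cdot-\theta)$ and (\ref{far}) give $\ell\le\eta H$, so $\Delta\le-1$. For the other values of $\theta$ use $\sum_jD_j=0$ to write
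\[
\Delta=\mu Q-1+\sum_jD_jL_j-\frac{\eta H}{\Gamma}\,,\qquad Q=\frac{\sum_j\lambda_jq_j^+}{\Gamma}\,,\quad L_j=\frac{q_j^+-1}{\Gamma}\,.
\]
On $B(0,\rho)$, Lemma~\ref{l3}(c) shows that $Q\le1+\eta$ and that $L_j$ is bounded independently of $r$. So (\ref{mu0}) and (\ref{D}) give $\Delta\le C\eta$ for small $r$.

On $B(0,t_0)$, Lemma~\ref{l3}(b) gives $\|Q-1\|\le C\eta$, so that $Q\ge1/2$, and also $\|L_j\|\le C$. Since $L_j(0)=0$, (\ref{D}) implies for small $r$ that
\[
\sum_j(D_j(\theta)-D_j(0))L_j(\theta)\le\iota\,CJ\omega(2r)\,\Omega(\theta)\le\iota c\,\Omega(\theta)Q(\theta)\,.
\]
This is cancelled by the last term of (\ref{mu}). Consequently, on $B(0,t_0)$,
\[
\Delta\le\tilde\Delta:=(1+p^T\theta+C\eta|\theta|^2)Q-1+\sum_jD_j(0)L_j-\frac{\eta H}{\Gamma}\,,
\]
with equality at $\theta=0$. For small $r$ we have $J\omega(r)\le\eta$, and hence $\|\tilde\Delta\|\le C\eta$. Taylor's formula for $\tilde\Delta$ gives the remaining assumptions of Lemma~\ref{l1}.
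\end{proof}

For log-concave densities on the line the tail condition can be made exact. Let $F,G$ be the distribution functions of $f,g$, and let $\bar F=1-F$ and $\bar G=1-G$. We use the fact that convolutions of log-concave functions are log-concave \cite{p73}. In particular, $F,G,\bar F,\bar G$ are log-concave when $f$ and $g$ are.

\begin{theorem}\label{t3}
Let $d=1$, let $f$ and $g$ be positive and log-concave, and let $g$ be $C^2$ near $b_1$ and $b_2$. Then conditions {\rm(i)--(iii)} are equivalent.
\begin{description}
\item{\rm(i)} Moran's test is admissible.
\item{\rm(ii)} Moran's test is not strictly dominated.
\item{\rm(iii)} For every $\delta>0$,
\[
\limsup_{t\to-\infty}\frac{F(t+\delta)G(b_1+t+\delta)}{F(t)+G(b_1+t)}=\limsup_{t\to\infty}\frac{\bar F(t-\delta)\bar G(b_2+t-\delta)}{\bar F(t)+\bar G(b_2+t)}=\infty\,.
\]
\end{description}
\end{theorem}

\begin{proof}
Write $\Pi(t)=F(t)G(b_1+t)$ and $\Sigma(t)=F(t)+G(b_1+t)$. The implication (i)$\Rightarrow$(ii) is immediate.

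(iii)$\Rightarrow$(i). Let $\phi$ have at most the size, and everywhere at least the power, of Moran's test. Let $I=[\delta,L]\times[b_1+\delta,b_1+L]$. Since $f/F$ and $g/G$ are nonincreasing, there is $c>0$ such that $f(x-\theta)g(y-\theta)\ge c\,\Pi(\delta-\theta)$ on $I$ for all $\theta>0$. Hence
\[
c\,\Pi(\delta-\theta)\int_I(1-\phi)\le E_\theta(1-\phi)\le P_\theta(A)\le\Sigma(-\theta)\,.
\]
By (iii), $\phi=1$ almost everywhere on $I$. These rectangles exhaust one quadrant of $R$, and the other is treated symmetrically. So $\phi\ge1_R$ almost everywhere, and comparing sizes gives $\phi=1_R$ almost everywhere.

(ii)$\Rightarrow$(iii). Suppose that (iii) fails. Let $U'$ be the right derivative of the convex function $U=-\log f$. If $U'$ is bounded, Lemma~\ref{l2}(b) and Theorem~\ref{t2} show that the test is strictly dominated. So assume it is unbounded. We claim that, possibly after reflecting the problem, there are $\delta>0$ and an interval $S=(0,s)$ such that
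\begin{gather}
\xi:=E_0[U'(X)\mid X\in S]\in(U'(-\infty),U'(\infty))\,,\label{xi}\\
P_\theta(X\in S)\sup_{b_1\le y\le b_1+\delta}g(y-\theta)=o(P_\theta(A_\delta))\qquad(|\theta|\to\infty)\,.\label{T1}
\end{gather}
We take $2\delta<b_1-b_2$. The set $A_\delta$ contains $\R\times(b_2+\delta,b_1-\delta)$, and $g$ is decreasing far to the right. This gives (\ref{T1}) as $\theta\to-\infty$, for every $s$. The set $A_\delta$ also contains $\{x<-\delta,\,y>b_2+\delta\}$ and $\{x>\delta,\,y<b_1-\delta\}$. Thus, with $t=-\theta-\delta$,
\[
P_\theta(A_\delta)\ge\Sigma(t)/2\quad\text{for large }\theta>0\,.
\]

If one of $U'(\pm\infty)$ is finite, reflect so that it is $U'(-\infty)$. Then (\ref{xi}) holds as soon as $U'$ is not constant on $S$. Moreover $P_\theta(X\in S)=O(F(t))$ as $\theta\to\infty$, and (\ref{T1}) follows because $g$ vanishes at infinity.

If both are infinite, (\ref{xi}) is automatic. Reflect so that the first limit superior in (iii) is finite for some $\delta$. After decreasing $\delta$ we have $\Pi(t+4\delta)=O(\Sigma(t))$ as $t\to-\infty$. By log-concavity, $\Pi(t+\delta)/\Pi(t)$ has a limit as $t\to-\infty$. If it is infinite, then $\Pi(t+3\delta)=o(\Pi(t+4\delta))$. If it is finite, then $\Pi(t+3\delta)=O(\Pi(t))=O(\Sigma(t)^2)$. In either case $\Pi(t+3\delta)=o(\Sigma(t))$. With $s=\delta$, the left hand side of (\ref{T1}) is at most $\Pi(t+3\delta)/\delta$ for large $\theta$, since $g$ is increasing far to the left. The claim follows.

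The function $\mu(\theta)=P_\theta(X\in S)/P_0(X\in S)$ is bounded, log-concave and $C^1$, with $\mu'(0)=\xi$. Hence $\mu(\theta)\le e^{\xi\theta}$. We next construct a bounded function $W_1$ with
\begin{equation}\label{W1}
\inf W_1>0\,,\qquad E_0W_1(X)=1\,,\qquad E_\theta W_1(X)\ge\mu(\theta)\text{ for all }\theta\,.
\end{equation}
If $\xi=0$, take $W_1=1$. Otherwise, by (\ref{xi}), there is $\lambda\in(0,1)$ such that $\zeta=\xi/\lambda$ satisfies $E_0e^{\zeta X}<\infty$. Let $w_\epsilon(x)$ be proportional to $(\epsilon+e^{-\zeta x})^{-1}$, with $E_0w_\epsilon(X)=1$. By dominated convergence, $\nu_\epsilon(\theta)=E_\theta w_\epsilon(X)$ tends to $e^{\zeta\theta}$ in $C^2$ on compact intervals as $\epsilon\downarrow0$. Put
\[
\lambda_\epsilon=\xi/\nu_\epsilon'(0)\,,\qquad W_1=1-\lambda_\epsilon+\lambda_\epsilon w_\epsilon\,,
\]
so that $\lambda_\epsilon\to\lambda$. The function $E_\theta W_1(X)-e^{\xi\theta}$ and its derivative vanish at $0$. It converges in $C^2$ on compact intervals to $1-\lambda+\lambda e^{\zeta\theta}-e^{\xi\theta}$, which is positive for $\theta\neq0$ and has a positive second derivative at $0$. Fix $L$ with $e^{|\xi|L}>\sup\mu$ and $e^{-|\xi|L}<1-\lambda$. For small $\epsilon$ we then have $E_\theta W_1(X)\ge e^{\xi\theta}$ on $[-L,L]$. For $\xi\theta>|\xi|L$, monotonicity of $w_\epsilon$ gives $E_\theta W_1(X)\ge e^{|\xi|L}>\sup\mu$. For $\xi\theta<-|\xi|L$, we have $E_\theta W_1(X)\ge1-\lambda_\epsilon>e^{\xi\theta}$. This proves (\ref{W1}).

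Let $\chi$ and $H$ be as in (\ref{H}), and let $\eta>0$ be small. By (\ref{T1}) and Lemma~\ref{l3}(d) we can choose $\rho$, and then apply Lemma~\ref{l3} with $u=1$, so that $\mu q_1^+\le\eta H$ for $|\theta|>\rho$. Put
\[
\Delta=\mu\Big(\frac{q_1^+}{q_1^-}-1\Big)-\frac{\eta H}{q_1^-}\,.
\]
Then $\Delta\le0$ for $|\theta|>\rho$ and $\Delta\le\eta\sup\mu$ for $|\theta|\le\rho$. On $[-t_0,t_0]$, $\Delta$ is the sum of a function of $C^2$ norm at most $C\eta$ and of $(\mu-1)(q_1^+/q_1^--1)$, whose absolute value is at most $C\eta\theta^2$. Here $C$ does not depend on $\eta$. So for small $\eta$, Lemma~\ref{l1} applies to $\Delta$ and gives $W$ with $|W|\le\inf W_1$. The bounded function
\[
\psi(x,y)=\eta\chi(x,y)+\frac{(W_1(x)+W(x))1_{B_1^-}(y)}{P_0(Y\in B_1^-)}-\frac{1_S(x)1_{B_1^+}(y)}{P_0(X\in S)P_0(Y\in B_1^+)}
\]
is nonnegative on $A$ and nonpositive on $R$. By (\ref{W1}), $E_\theta\psi\ge q_1^-(\theta)(E_\theta W(X)-\Delta(\theta))$, with equality at $0$. Adding a small positive multiple of $\psi$ to $1_R$ gives a strictly dominating test.
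\end{proof}

The last theorem shows that, in every dimension, smoothness and rapid decay cannot replace (T). Let $\mathcal D$ be the set of probability densities in the Schwartz space on $\R^d$. It is closed in that space, so Baire's theorem applies to $\mathcal D^2$.

\begin{theorem}\label{t4}
For all $(f,g)$ in a dense $G_\delta$ subset of $\mathcal D^2$, both densities are positive and Moran's test is admissible for every choice of $a$ and $b$.
\end{theorem}

\begin{proof}
Positivity on a given ball is an open and dense condition. Next fix $x_0,y_0,u\in\mathbb Q^d$ with $u\ne0$, a rational $r>0$ and a positive integer $N$. Put $I=B(x_0,r)\times B(y_0,r)$ and
\[
\Lambda_t=\big(B(x_0,2r)\cup B(tu,\sqrt t)\big)\times\big(B(y_0,2r)\cup B(tu,\sqrt t)\big)\,.
\]
Consider the pairs $(f,g)$ such that, for some $t>N$,
\begin{equation}\label{generic}
\min_{(x,y)\in I}f(x-tu)g(y-tu)>N\,P_{tu}((X,Y)\notin\Lambda_t)\,.
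\end{equation}
They form an open set. To see that it is dense, start with compactly supported $f$ and $g$, and take $t>N$ so large that both supports lie in $B(0,\sqrt t)$. Mix $f$, with an arbitrarily small weight, with a smooth density which is supported in $B(x_0-tu,2r)$ and positive on $B(x_0-tu,r)$. Do the same for $g$ and $y_0$. The left hand side of (\ref{generic}) is now positive and the right hand side is zero.

Let $(f,g)$ lie in all these countably many open dense sets. Let $R$ be as in (\ref{R}) and let $(x_1,y_1)\in R$. Choose $u$ close to $x_1-a$, and choose $x_0,y_0,r$, so that $(x_1,y_1)\in I$ and
\[
(x,y)\in R\,,\qquad u^T(x-a)>0\,,\qquad u^Ty>b(u)
\]
for all $x\in B(x_0,2r)$ and $y\in B(y_0,2r)$. Inspecting the four products which make up $\Lambda_t$ shows that $\Lambda_t\subset R$ for all large $t$. If $\phi$ is everywhere at least as powerful as $1_R$, then $E_{tu}(1-\phi)\le P_{tu}((X,Y)\notin\Lambda_t)$ for these $t$. So (\ref{generic}) gives $\int_I(1-\phi)\le1/N$ for all large $N$. Countably many sets $I$ cover $R$, and hence $\phi=1$ almost everywhere on $R$. If the size of $\phi$ is at most that of $1_R$, positivity forces $\phi=1_R$ almost everywhere.
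\end{proof}

\section{Some discussion}
The remarks below examine how sharp the assumptions and conclusions are.

\begin{remark}\label{r1}{\rm
How light must the tails be for Moran's test to become admissible? Let $d=1$ and $b_2=-b_1<0$, and let
\[
g(y)=c\exp\big(-e^{|y|^p}\big)\,,\qquad f(x)=\frac{G(x+b_1)-G(x-b_1)}{2b_1}\,,\qquad p>0\,.
\]
Then \emph{Moran's test is admissible if and only if $p>1$}. For $p\le1$ both densities are tame and Theorem~\ref{t2} applies. For $p>1$ both are even and log-concave. With $s=t+b_1$ and small $\delta$ we have $F(t)\le G(s)$ and $F(t+\delta)\ge\delta G(s+\delta/2)/(4b_1)$. As $s\to-\infty$, $G(s)=O(g(s))$ and $G(s+\delta/2)\ge\delta g(s+\delta/4)/4$. So the first ratio in Theorem~\ref{t3}(iii) is at least a constant times
\[
\exp\big(e^{|s|^p}-2e^{(|s|-\delta/4)^p}\big)\to\infty\,,
\]
and the second is handled by symmetry. By Lemma~\ref{l2}(c), no smooth spherically symmetric unimodal example exists when $d\ge2$ and $b$ is convex, however light the tails.
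}\end{remark}

\begin{remark}\label{r2}{\rm
Condition 1 in the March 2021 preprint of \cite{j22} is stated to imply inadmissibility for $d=1$. It requires that $f$ and $g$ be continuous, bounded and positive, and that for $\theta\ne0$ the ratio $g(y-\theta)/g(y)$ tend to infinity as $\theta y\to\infty$ and to a finite limit as $\theta y\to-\infty$. The analytic densities of Remark~\ref{r1} with $p=2$ satisfy all of this, so the condition is not sufficient as stated there. (We have not compared the wording of the journal version.) The proof in the preprint represents a separating functional by a prior on the alternatives, but such a functional may be concentrated at infinity. The Gaussian conclusions are correct and are contained in Theorem~\ref{t2}.
}\end{remark}

\begin{remark}{\rm
Is a Lipschitz first derivative of $g$ enough in Theorems~\ref{t2} and~\ref{t3}? It is not, at any level $\alpha\in(0,1/2)$. Define $b_1=-b_2\in(0,\pi/2)$ by $\cos^2b_1=2\alpha$, let $\lambda=\tan b_1$, and take
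\[
f(x)=\frac{\lambda}{3\pi\cosh(\lambda x/3)}\,,\qquad
g(y)=\frac{\sin b_1}{2}\begin{cases}\cos y&|y|\le b_1\\ e^{-\lambda(|y|-b_1)}\cos b_1&|y|>b_1\,.\end{cases}
\]
Both densities are even, log-concave and tame, $g'$ is Lipschitz, and $\bar G(b_1)=\alpha$. Let $p_\theta(x,y)=f(x-\theta)g(y-\theta)$ and $T=(\lambda/3)\tanh(\lambda x/3)$. Direct differentiation gives
\[
\Phi:=\frac{\partial_\theta^2p_\theta|_{\theta=0}}{p_0}-\frac{8\lambda^2}{9}=
\begin{cases}2T(T+\lambda\operatorname{sgn}y)&|y|>b_1\\ 2T(T+\tan y)-1-\lambda^2&|y|<b_1\,.\end{cases}
\]
As $|T|<\lambda/3$, we have $\Phi>0$ on $R$ and $\Phi<0$ almost everywhere on $A$. The weak derivatives of $p_0$ up to order two are integrable, so all power functions are $C^2$ and may be differentiated twice under the integral. If $\phi$ is at least as good as $1_R$, the difference of their power functions has a minimum, equal to zero, at the origin. Hence $\int(\phi-1_R)\Phi p_0\ge0$, which forces $\phi=1_R$ almost everywhere. Thus Moran's test is admissible. This is the classical argument for a locally most powerful unbiased test.
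}\end{remark}

\begin{remark}{\rm
The factor $1/n!$ in (\ref{gain}) does not mean that the improvement must disappear in large samples. Suppose that $h$ has mean zero and identity covariance, that $m=k=2q$, and that $a=0$ and $b(x)=D|x|/\sqrt q$. Divide each part into two blocks of size $q$. Apply Theorem~\ref{t1}(b) to the four block means multiplied by $\sqrt q$. By the central limit theorem the ball $B$ in its proof converges to $B(0,1)$, so a single set $V$ works for all large $q$. The new test strictly dominates Moran's test. By (\ref{gain}), for each $t\ne0$ its gain at $\theta=t/\sqrt q$ stays bounded away from zero as $q\to\infty$.
}\end{remark}

\begin{remark}{\rm
For $n=2,3$, Theorem~\ref{t2} gives the conclusion of Theorem~\ref{t1}(b) whenever $b$ is convex and $h$ is tame with two bounded continuous derivatives. We do not know whether it holds for every positive Borel $h$. We also leave open whether $b$ must be convex in Theorem~\ref{t2}, and what replaces the criterion of Theorem~\ref{t3} when $d\ge2$.
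}\end{remark}

\begin{thebibliography}{9}
\bibitem{b55} Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\em Ann. Math. Statist.} 26, 21--36.

\bibitem{bm89} Brown, L. D. and Marden, J. I. (1989). Complete class results for hypothesis testing problems with simple null hypotheses. {\em Ann. Statist.} 17, 209--235.

\bibitem{c75} Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. {\em Biometrika} 62, 441--444.

\bibitem{fst14} Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem{j22} Jacobovic, R. (2022). Simple sufficient condition for inadmissibility of Moran's single-split test. {\em Electron. J. Stat.} 16, 3036--3059. Statements are cited from the preprint arXiv:2103.11205 of March 2021.

\bibitem{jk22} Jacobovic, R. and Kella, O. (2022). A characterization of normality via convex likelihood ratios. arXiv:2110.14173.

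\bibitem{m73} Moran, P. A. P. (1973). Dividing a sample into two parts: a statistical dilemma. {\em Sankhy\=a Ser. A} 35, 329--333.

\bibitem{p73} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem{s56} Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. {\em Ann. Math. Statist.} 27, 616--623.
\end{thebibliography}

\end{document}
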